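# Sharp High-Energy Bounds on the Control Capacity of Fully Actuated Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy dynamic system is a channel from its open-loop control signal to its final output. Tiomkin, Polani and Tishby studied the capacity of this channel, called *empowerment*, for linear systems in continuous time, and proposed to reach nonlinear systems by linearization. We determine how much capacity linearization can miss. Our systems are autonomous, have a Lipschitz drift, and start at an equilibrium. Each of the $n$ states has its own actuator and its own white noise, and $m$ states are observed. The horizon $T\ge1$ is measured in units of the inverse Lipschitz constant, and the control energy $P$ in units of the noise power.

Every linear system of this kind has capacity $\frac m2\ln(1+P/m)$. We prove that nonlinearity adds at most $\min(m,n-1)\,T$ nats if $n\ge2$, and at most $\ln T$ nats if $n=1$, up to an additive constant depending only on $n$. For each $T$ and each $P\ge T^4$ we construct a system which attains the bound up to such a constant. For fixed $P$, the supremum of the capacity over all these systems tends to $P/2$ as $T\to\infty$.

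## I. Introduction

Information theory and control meet in the question of how many different futures a controller can reliably select. The reachable set alone does not answer it, because the dynamics which amplify the control also amplify the noise. One needs the number of reachable states which remain distinguishable, and this is measured by a channel capacity.

A linear system treats control and noise alike. If both enter in the same way, no choice of dynamics and no length of horizon improves their ratio. A nonlinear system can contract small deviations while it expands large ones. In this work we measure the largest advantage which this can bring.

### A. Empowerment

The capacity from an agent's actions to its later observations was introduced in [2] as a task-independent utility. In [1] it was computed for linear Gaussian systems in continuous time by water-filling. That work finds that the capacity stays bounded as the horizon grows and that only a window of the recent past contributes. It suggests local linearization for nonlinear systems.

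Linearization has since become a standard estimator [3], [4], [5]. It is presented without error bounds in [3], and compared numerically with the nonlinear capacity in [5]. Our question is: *by how much can the true capacity exceed the linear one?*

As an example, consider a particle in a well next to a long slope. The linearized system forgets every input after a few time constants. The true system can be pushed over the rim at a chosen moment, and its position on the slope records that moment for all later time. A horizon $T$ thus offers about $\ln T$ additional nats. In higher dimension the slope can carry branching valleys, which record a new choice in every unit of time.

Existing ways of counting states suggest a limit of $n$ nats per unit time. This is the largest growth rate of the log-volume of the reachable set, which serves as the definition of empowerment in [6]. The same rate comes from covariance bounds of the kind used in [7], and from the entropy bound for Lipschitz systems in [8]. We show that the correct rate is $n-1$. The reason is that noise makes an autonomous system uncertain of the time, so a fast-moving state is blurred along its own trajectory. This effect is related to the vanishing Lyapunov exponent of a flow on an attractor [9], but here trajectories may be unbounded and may expand in all $n$ directions.

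Several tools are borrowed. The bound $P/2$ is classical [10], as is pulse-position signalling, which approaches it when the receiver sees the whole waveform [11]. Lemma III.1 adds a shift in time to Wang's coupling for shifts in space [12], [13]. Lemma III.3 uses an estimate from quasihyperbolic geometry [14], and its planar case adapts a porosity argument in the manner of [15].

Section II defines the problem. Section III bounds the mutual information, and Section IV constructs the systems which attain the bound. Section V treats infinite and infinitesimal horizons, and Section VI summarizes.

## Main Result

Let $\mathcal C_f(P,T)$ be the capacity of the fully actuated system with drift $f$, as defined in Section II. Let $\mathcal C^*(P,T)$ be its supremum over all 1-Lipschitz drifts which vanish at the initial state $0$. Put

$$\Gamma(T)=\begin{cases}\ln T,& n=1,\\ \min(m,n-1)\,T,& n\ge2.\end{cases}$$

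**Theorem I.1.** Let $T\ge1$, $P\ge0$ and $0<\epsilon\le1$. There are constants $K$, depending only on $n$, and $K_\epsilon$, depending only on $\epsilon$, such that:

a) For every 1-Lipschitz $f$,
$$\mathcal C_f(P,T)\le\min\Bigl\{\frac P2,\ \frac m2\ln\bigl(1+P+|f(0)|^2\bigr)+\Gamma(T)+K\Bigr\}.$$

b) If $n=1$, then
$$\mathcal C^*(P,T)\ge\frac12\ln(1+P)+\min\Bigl\{\ln T,\ (1-\epsilon)\frac P2\Bigr\}-K_\epsilon .$$

c) If $n\ge2$, $P\ge3$ and $P\ge K\epsilon^{-2}T\ln^2P$, then
$$\mathcal C^*(P,T)\ge\frac m2\ln(1+P)+(1-\epsilon)\Gamma(T)-K.$$

In particular,

$$\Bigl|\,\mathcal C^*(P,T)-\frac m2\ln\Bigl(1+\frac Pm\Bigr)-\Gamma(T)\Bigr|\le K\qquad\text{for all }P\ge T^4\ge1. \tag{1}$$

To obtain (1), take $\epsilon=1/2$ in b) and $\epsilon=1/T$ in c). The condition of c) then fails only for bounded $P$ and $T$, where a linear system suffices.

For $n\ge2$ the rate $\min(m,n-1)$ is approached as soon as $P\gg T\ln^2T$, while a) shows that energy of order $T$ is necessary. Each of the first $n-1$ sensors is worth one nat per unit time, and the last adds nothing to the rate.

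## Notation

Vertical bars denote the Euclidean norm of a vector or the volume of a set, and $\|u\|^2=\int|u(t)|^2dt$. We write $h$ for differential entropy, $D$ for relative entropy, and $\mathbf E[X;\mathcal G]$ for the expectation restricted to an event. The *oscillation* of a path on an interval is the diameter of its image. The constants $K$ and $K_\epsilon$ may change from line to line, and $O(Z)$ is a quantity of norm at most $KZ$.

We use two standard facts.

- The oscillation $\Omega$ of a Wiener process on an interval of length at most 3 satisfies $\Pr(\Omega>r)\le Ke^{-r^2/K}$.
- If two diffusions with unit noise start at the same point, and their drifts differ by at most a deterministic $\beta(t)$, then the relative entropy of their path laws is at most $\frac12\int\beta^2dt$ (Girsanov's theorem).

## II. Problem Definition

Consider the system

$$dx=\bigl(f(x)+u(t)\bigr)dt+dW,\qquad x(0)=0,\qquad y=Cx(T), \tag{2}$$

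where $W$ is a standard Wiener process in $\mathbb R^n$, and $C$ selects the first $m$ coordinates, $1\le m\le n$. Its capacity is

$$\mathcal C_f(P,T)=\sup\bigl\{I[u;y]\ :\ u\text{ independent of }W,\ \mathbf E\|u\|^2\le P\bigr\}.$$

This is the problem of [1] with identity gains, a noiseless sensor and a nonlinear drift. We allow every control distribution and keep the usual factor $\frac12$ in Gaussian entropies.

Replacing $x(t)$ by $\sqrt c\,x(t/c)$ multiplies the horizon by $c$, divides the Lipschitz constant by $c$, and preserves the energy. Hence for Lipschitz constant $1/\tau$ our results hold with $T/\tau$ in place of $T$.

If the drift is linear, even time-varying, then $y=\int H(t)(u\,dt+dW)$ for a deterministic matrix $H(t)$. An invertible linear change of $y$ makes the $m$ rows of $H$ orthonormal in $L^2$. This leaves $m$ identical Gaussian channels, so the capacity is

$$\mathcal C_{\rm lin}(P)=\frac m2\ln\Bigl(1+\frac Pm\Bigr).$$

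**Remark.** Independent Gaussian sensor noise of fixed variance changes only the constants in Theorem I.1. The upper bound persists by data processing. In the lower bounds one adds the norm of the sensor noise to the error variable $Z$ of Section IV.

## III. Mutual Information

Throughout this section $T\ge1$ and $f$ is 1-Lipschitz. We bound the two terms of $I[u;y]=h[y]-h[y\mid u]$. Under full observation both bounds contain the logarithm of the final speed $|f(x(T))|$, which cancels.

### A. Conditional Entropy: 'Timing Jitter'

The first lemma says that the final state hardly reveals a delay of order $1/\|u\|$, however long the horizon.

**Lemma III.1.** Let $u$ be deterministic and zero after time $T$. For $0\le\theta\le1$ and $z\in\mathbb R^n$,

$$D\bigl(x(T)\,\big\|\,x(T+\theta)+z\bigr)\le K\bigl(\theta+\theta^2\|u\|^2+\theta^2|f(0)|^2+|z|^2\bigr).$$

*Proof.* Let $\Delta=\int_0^\theta f(x)\,dt+W(\theta)$. Gronwall's inequality gives $\sup_{t\le\theta}|x|\le e\,(|f(0)|+\|u\|+\sup_{t\le\theta}|W|)$, so

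$$\mathbf E|\Delta|^2\le K\bigl(\theta+\theta^2\|u\|^2+\theta^2|f(0)|^2\bigr).$$

For $0\le t\le T$ put

$$r(t)=\int_t^{t+\theta}u\,ds+(1-t)^+\Delta-(t-T+1)^+z,\qquad \xi(t)=x(t+\theta)-r(t).$$

Then $\xi(0)=0$, $\xi(T)=x(T+\theta)+z$, and

$$d\xi=\bigl(f(\xi+r)+u(t)+\Delta\mathbf 1_{t<1}+z\mathbf 1_{t>T-1}\bigr)dt+d\widetilde W,$$

where $\widetilde W(t)=W(t+\theta)-W(\theta)$ is independent of $\Delta$. Given $\Delta$, this drift differs from that of (2) by at most

$$\beta(t)=\Bigl|\int_t^{t+\theta}u\,ds\Bigr|+2|\Delta|\mathbf 1_{t<1}+2|z|\mathbf 1_{t>T-1}.$$

By Cauchy–Schwarz, $\int\beta^2\le3(\theta^2\|u\|^2+4|\Delta|^2+4|z|^2)$. Apply Girsanov's theorem, pass to the endpoints by data processing, and average over $\Delta$ by convexity of $D$. ∎

**Lemma III.2.** Let $u$ be deterministic and $\alpha\ge(4+\|u\|^2+|f(0)|^2)^{1/2}$. Then

$$h[y]\ge-K,\qquad h[x(T)]\ge\mathbf E\ln\Bigl(1+\frac{|f(x(T))|}{\alpha}\Bigr)-K. \tag{3}$$

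*Proof.* We use the identity $h[X]=-\mathbf E\ln q(X)-D(X\|q)$ for a density $q$. Let $z$ be uniform on $[0,1]^n$, independent of $W$. The density of $C(x(T)+z)$ is at most 1. Lemma III.1 with $\theta=0$, together with convexity and data processing, gives the first inequality.

Now let $\theta$ be independent and uniform on $[0,1/\alpha]$, and let $q$ be the density of $x(T+\theta)+z$. Again $D(x(T)\|q)\le K$. Moreover $q(\xi)\le\min(1,\alpha\,\mathbf E\,\ell)$, where $\ell$ is the time which $x$ spends in the closed ball $B(\xi,\sqrt n)$ during $[T,T+\frac12]$.

Let $v=|f(\xi)|$, let $\Omega$ be the oscillation of $W$ on that interval, and let $t_0$ be the first time in it at which $x$ lies in the ball. For $t_0+t\le T+\frac12$, the deviation $r(t)=x(t_0+t)-\xi-tf(\xi)$ obeys

$$|r(t)|\le\sqrt n+\Omega+\int_0^t\bigl(|r(s)|+sv\bigr)ds .$$

Since $t\le\frac12$, this gives $|r(t)|\le2\sqrt n+2\Omega+tv/2$. So $x(t_0+t)$ can lie in the ball only if $tv\le6\sqrt n+4\Omega$. Hence $v\,\mathbf E\,\ell\le K$ and $q(\xi)\le K/(1+v/\alpha)$, which gives the second inequality. ∎

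### B. Output Entropy: the Reachable Set

By (3), the reachable set should be measured with a weight inverse to the speed.

**Lemma III.3.** Let $\omega:\mathbb R^n\to[1,\infty)$ be 1-Lipschitz with $\omega(0)\le2$. Let $\mathcal R$ be the compact set of endpoints $\gamma(T)$ of absolutely continuous curves with $\gamma(0)=0$ and $|\dot\gamma|\le\omega(\gamma)$. Then

$$\int_{\mathcal R}\frac{dx}{\omega(x)}\le\begin{cases}2T,&n=1,\\ Ke^{(n-1)T},&n\ge2.\end{cases} \tag{4}$$

*Proof.* For $n=1$ we have $\bigl|\int_0^{\gamma(T)}dx/\omega\bigr|\le T$, which gives the claim.

In general let $x=\gamma(T)$. Gronwall's inequality, run forward from $0$ and backward from $x$, gives

$$|\gamma(t)|\le2e^t,\qquad|\gamma(t)-x|\le\omega(x)e^{T-t}.$$

Multiplying the two at a time when $|\gamma(t)|=|x|/2$, we obtain

$$\frac1{\omega(x)}\le\frac{8e^T}{|x|^2}. \tag{5}$$

For $n\ge3$, integrate (5) over $|x|\le2e^T$. For $n=2$ this integral diverges logarithmically, and the finer argument is given in the Appendix. ∎

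### C. The Upper Bound

*Proof of Theorem I.1 a).* The mutual information is at most the mean relative entropy of the controlled path law from the uncontrolled one. By Girsanov's theorem this is at most $P/2$.

Put $a=(4+P+|f(0)|^2)^{1/2}$ and $\zeta(t)=\int_0^tu\,ds+W(t)$.

Suppose $m<n$. With $G(t)=t|f(0)|+|\zeta(t)|$, Gronwall's inequality gives $|x(T)|\le G(T)+\int_0^Te^{T-t}G(t)\,dt$. Since $\mathbf E\,G(t)^2\le Ka^2(1+t)^2$, we get $\mathbf E|y|^2\le Ka^2e^{2T}$. Thus $h[y]\le m\ln a+mT+K$, and the first part of (3) proves the claim.

Suppose $m=n$. If $P\le2\ln T$, then $P/2\le\Gamma(T)$ and we are done, so assume $P>2\ln T$. Apply (3) given $u$, with $\alpha^2=a^2+\|u\|^2$. Since $\mathbf E\ln(\alpha/a)\le\frac12\ln2$,

$$h[y\mid u]\ge\mathbf E\ln\bigl(1+|f(y)|/a\bigr)-K. \tag{6}$$

Divide $[0,T]$ into $\lfloor T\rfloor$ equal intervals, and let $\Lambda$ be the largest oscillation of $\zeta$ on one of them. Then

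$$\mathbf E\Lambda\le\sqrt{2P}+K\sqrt{1+\ln T}\le Ka .$$

Let $\bar\zeta$ be the piecewise linear interpolation of $\zeta$ on this grid. The curve $\gamma=x-\zeta+\bar\zeta$ joins $0$ to $y$ and satisfies $|\dot\gamma|\le|f(\gamma)|+2\Lambda$.

Put $a_j=2^ja$, and let $J$ be the least $j\ge0$ with $a_j\ge2\Lambda$, so that $\mathbf EJ\le K$. Apply Lemma III.3 to $\gamma/a_j$ with $\omega(\xi)=1+|f(a_j\xi)|/a_j$. It shows that on the event $J=j$ the output lies in a deterministic set $\mathcal R_j$ with

$$\int_{\mathcal R_j}\frac{dx}{1+|f(x)|/a}\le\int_{\mathcal R_j}\frac{dx}{1+|f(x)|/a_j}\le Ka_j^ne^{\Gamma(T)}=:V_j .$$

Therefore the function

$$q(x)=\sum_{j\ge0}\frac{2^{-j-1}\,\mathbf 1_{\mathcal R_j}(x)}{V_j\,(1+|f(x)|/a)}$$

has integral at most 1, and $h[y]\le-\mathbf E\ln q(y)$. Keeping only the term $j=J$ gives

$$h[y]\le\mathbf E\ln\bigl(1+|f(y)|/a\bigr)+n\ln a+\Gamma(T)+K.$$

Subtracting (6) completes the proof. ∎

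## IV. Optimal Systems

Both systems below have $f(x)=-x$ near the initial state, so their linearization is stable and forgets in unit time. The next lemma converts decoding accuracy into information.

**Lemma IV.1.** Let the control be a function of a message $M$ uniform on $[0,1]^k$. Suppose that estimates $\hat M_i(y)$, numbers $A_i\ge1$ and an event $\mathcal G$ satisfy

$$A_i\,\mathbf E\bigl[|M_i-\hat M_i|;\mathcal G\bigr]\le\kappa,\qquad\Pr(\mathcal G^c)\ln A_i\le\kappa .$$

Then $I[u;y]\ge\sum_i(\ln A_i-2\kappa-\ln4)$.

*Proof.* We may assume $\hat M_i\in[0,1]$. We have $I[u;y]\ge-h[M\mid y]\ge-\sum_ih[M_i-\hat M_i]$. Bound each entropy by the cross-entropy with the density $\frac14A_ie^{-A_i|t|}+\frac14\mathbf 1_{|t|\le1}$, using its first term on $\mathcal G$ and its second on $\mathcal G^c$. ∎

### A. Scalar Systems: 'Trap and Timer'

*Proof of Theorem I.1 b).* We may assume $\epsilon<1$. Take

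$$f(x)=|x-b|-b,\qquad b=\Bigl(\frac P{4+13\epsilon^2}\Bigr)^{1/2}.$$

This system has a stable point at $0$ and an unstable point at $2b$.

*The pulse.* Let $\xi(t)$ move linearly from $0$ to $\epsilon$ in unit time, then follow $\dot\xi=1-|\xi-1|$ up to $2-\epsilon$, and then move linearly to $2+\epsilon$ in unit time. Its duration $t_1$ depends only on $\epsilon$. The control $b\dot\xi-f(b\xi)$ steers the noiseless system along $b\xi$. Its three stages cost at most $4\epsilon^2b^2$, $4b^2$ and $9\epsilon^2b^2$, which sum to $P$.

If $b<1$ or $T<2t_1$, a linear system proves the claim. Otherwise put

$$S=\min\{T-t_1,\ e^{(2-2\epsilon)b^2}\},$$

and start the pulse at time $t_0=SM$, with $M$ uniform on $[0,1]$. The control is zero at all other times.

*The trap.* Let $V(x)=-\int_0^xf$ and $H=e^{(2-\epsilon)V}$. Then $V(2b)=b^2$, and $x^2/4\le V\le H$ for $x\le2b$. The uncontrolled generator gives

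$$fH'+\tfrac12H''=\tfrac{2-\epsilon}2\bigl(V''-\epsilon V'^2\bigr)H\le K_\epsilon-\tfrac12H ,$$

because the bracket is at most $-1$ except where $x<b$ and $x^2\le2/\epsilon$. Itô's formula applies, since $H$ is $C^1$ and piecewise $C^2$. It gives $\mathbf EH(x(t))\le K_\epsilon$ for all $t$ before the pulse.

Let $\mathcal A$ be the event that $x$ stays below $2b$ until $t_0$. By optional stopping and the last bound,

$$\Pr(\mathcal A^c)\le(1+K_\epsilon S)e^{-(2-\epsilon)b^2}\le K_\epsilon e^{-\epsilon b^2},\qquad\mathbf E[x(t_0)^2;\mathcal A]\le K_\epsilon .$$

*The timer.* Put $t_2=t_0+t_1$ and $Y(t)=\int_{t_2}^te^{t_2-s}dW(s)$. Let $\Omega$ be the oscillation of $W$ during the pulse, and define

$$Z=e^{t_1}\bigl(|x(t_0)|+\Omega\bigr)+\sup_{t\ge t_2}|Y(t)|,\qquad\mathcal G=\mathcal A\cap\{Z\le\epsilon b/2\}.$$

Doob's inequality gives $\mathbf E[Z^2;\mathcal A]\le K_\epsilon$, so $\Pr(\mathcal G^c)\le K_\epsilon/b^2$.

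By Gronwall's inequality, the first term of $Z$ bounds $|x(t_2)-(2+\epsilon)b|$. After $t_2$, and for as long as $x\ge b$,

$$x(t)-2b=e^{t-t_2}\bigl(x(t_2)-2b+Y(t)\bigr).$$

On $\mathcal G$ the bracket stays within $Z$ of $\epsilon b$. It is therefore positive, and the formula holds up to time $T$. Hence $\ln(y-2b)$ determines $t_0$ to within $2Z/(\epsilon b)$.

Since $\ln(Sb)\le3b^2$, Lemma IV.1 applies with $A_1=Sb$ and gives $I[u;y]\ge\ln b+\ln S-K_\epsilon$. Finally, $T-t_1\ge T/2$ and $(2-2\epsilon)b^2\ge(1-5\epsilon)P/2$. Replacing $\epsilon$ by $\epsilon/5$ completes the proof. ∎

### B. Higher Dimension: 'Branching Valleys'

The system is an expanding flow with narrow attracting valleys along rays. As the rays move apart, new ones begin between them. Once per unit time the control jumps to a nearby valley, which then removes the accumulated transverse noise.

Adding decoupled, unobserved states changes nothing, so we may assume $m=n$ or $m=n-1$. Put $N=\lfloor T/(1+\epsilon)\rfloor-4$. If $N<1$, then $T<10$ and a linear system suffices. Otherwise, by the scaling of Section II, it is enough to use a $(1+\epsilon)$-Lipschitz system for a fixed duration of at most $N+4$. Set

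$$a=\frac{\sqrt P}6,\qquad\rho=K_0\sqrt{\ln P},\qquad\eta=\frac1\rho,\qquad s=\rho+\frac{2\rho}\epsilon ,$$

where $K_0\ge4$ is fixed in Lemma IV.2. If the constant in the hypothesis of c) is large enough, then

$$a\ge K_1\sqrt N\,s\rho, \tag{7}$$

with $K_1$ as large as required below.

**The drift.** Let $d_j=12se^{-j}/a$. Choose nested sets $\mathcal N_0\subset\dots\subset\mathcal N_{N-1}$ of unit vectors, with $\mathcal N_j$ a maximal $d_j$-separated set. To a vector $v$ which first appears in $\mathcal N_j$, attach the segment

$$\bigl\{\ell v:\ \tfrac12ae^j\le\ell\le(1-\eta/4)ae^N\bigr\}.$$

Count $\{0\}$ as one more segment. For unit vectors and $\ell,\tilde\ell\ge0$ we have $|\ell v-\tilde\ell\tilde v|\ge\ell|v-\tilde v|/2$. So the segments are at least $3s$ apart.

Let $\psi$ be the continuous function which equals $2t$ on $[0,\rho]$, has slope $-\epsilon$ on $[\rho,s]$, and vanishes beyond $s$. Let $z(x)$ be the displacement of $x$ from its nearest point on the segments, and put

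$$\phi(x)=\psi(|z|)\,z/|z|,$$

with $\phi=0$ on the segments. Then $|\phi|\le2\rho$, and $\phi=0$ for $|x|\ge(1-\eta/8)ae^N$.

Near a segment, $z$ is piecewise affine, and its Jacobian is an orthogonal projection which fixes $z$. So the Jacobian of $\phi$ is symmetric, with eigenvalues among $\psi'(|z|)$, $\psi(|z|)/|z|$ and $0$. These lie in $[-\epsilon,2]$.

Write $x=(p,r)\in\mathbb R^{n-1}\times\mathbb R$ and $R=10ae^N$. Let $g$ be the nearest-point projection onto the convex set $\{r+|p|\le R\}$. It is 1-Lipschitz, and it is the identity on $|x|\le7ae^N$. Consequently

$$f=g-\phi$$

is $(1+\epsilon)$-Lipschitz, and $f(x)=-x$ for $|x|\le\rho$. The purpose of $g$ is to turn the flow, at the end, along the last coordinate. When that coordinate is hidden, the timing jitter is hidden with it.

**The control.** Let $w$ be uniform on $[0,1/(4\sqrt n)]^{n-1}$. Let the delay $\lambda$ be independent and uniform on $[0,1]$ if $m=n$, and let $\lambda=0$ otherwise. Put $v_N=(w,1)/|(w,1)|$, and for $j<N$ let $v_j$ be a point of $\mathcal N_j$ nearest to $v_N$. Then $|v_{j+1}-v_j|\le2d_j$.

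Label time so that the experiment starts at $t=-1-\lambda$. The nominal path $\bar x$ moves at constant velocity from $0$ to $av_0$, arriving at $t=0$. On $[0,N]$ it is $\bar x(t)=ae^tv(t)$, where

- $v(t)=v_j$ on the *coasting* interval $[j,j+1-\eta]$;
- $v(t)$ moves linearly to $v_{j+1}$ on the *jump* interval $[j+1-\eta,j+1]$.

Set $u=\dot{\bar x}-f(\bar x)$ up to time $N$, and $u=0$ afterwards. The output is read at time $N+1-\lambda$ if $m=n$, and at time $N+3$ otherwise. The durations are $N+2$ and $N+4$, whatever the message.

Before time $0$ we have $|u|\le3a$, which costs at most $18a^2=P/2$. While coasting, $\bar x$ lies on a segment and $u=0$. During a jump, $|u|\le2ae^{j+1}d_j/\eta+2\rho\le70s\rho$. By (7), all the jumps together cost at most $4900Ns^2\rho\le P/2$. The control is therefore admissible.

Let $\delta=x-\bar x$, and let $\Pi_j$ be the projection orthogonal to $v_j$. Let $\Omega_{-1}$, $\Omega_j$ and $\Omega_N$ be the oscillations of $W$ before time $0$, on $[j,j+1]$ for $0\le j<N$, and on $[N,N+3]$, respectively.

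**Lemma IV.2.** If $K_0$ is large enough, there are an event $\mathcal G$ with $\Pr(\mathcal G^c)\le K/P$ and a variable $Z\ge\Omega_N$ with $\mathbf EZ\le K$ such that, on $\mathcal G$,

$$Z\le\rho,\qquad|\delta(N)|\le e^NZ,\qquad|\Pi_N\delta(N)|\le Z .$$

*Proof.* Gronwall's inequality gives $|\delta(0)|\le K\Omega_{-1}$. Follow the path on $[0,N]$ for as long as

$$|\delta(t)|<\rho e^t,\qquad\text{and}\qquad|\Pi_j\delta(t)|<\rho\ \text{ on the $j$-th coasting interval}. \tag{8}$$

During this time $g(x)=x$. While coasting, the component of $x$ along $v_j$ lies between $(a-\rho)e^j$ and $(a+\rho)e^{N-\eta}$, which by (7) is inside the segment. Thus $\phi(x)=2\Pi_j\delta$ and

$$d\delta=(I-2\Pi_j)\,\delta\,dt+dW .$$

The error expands at rate 1 along $v_j$ and contracts at rate 1 across it. During a jump,

$$d\delta=\bigl(\delta+\phi(\bar x)-\phi(x)\bigr)dt+dW,$$

and the terms in $\phi$ integrate to at most $4\rho\eta=4$.

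Put $b_j=|\Pi_j\delta(j)|$. We have $\eta\le\frac14$, and $\Pi_{j+1}-\Pi_j$ has norm at most $4d_j\le e^{-j-1}$. Variation of constants gives

$$\begin{aligned}
|\delta(t)|&\le e^{t-j}|\delta(j)|+K(1+\Omega_j)&&\text{on }[j,j+1],\\
|\Pi_j\delta(t)|&\le b_j+K\Omega_j&&\text{while coasting},\\
b_{j+1}&\le e^{-1/2}b_j+K(1+\Omega_j)+e^{-j-1}|\delta(j+1)| .
\end{aligned}$$

Sum these recursions. At time $j$, and throughout $[j,j+1]$ if $j<N$, the quantity $e^{-t}|\delta(t)|$ is at most

$$Z_j=K\sum_{i=-1}^{j}\bigl(e^{-i}+e^{-(j-i)/2}\bigr)(1+\Omega_i).$$

The same bound holds for $b_j$, and for $|\Pi_j\delta(t)|$ while coasting. Here $K\ge1$ does not depend on $K_0$.

Let $\mathcal G=\{\max_j\Omega_j\le c\rho\}$. Choose $c$ small and then $K_0$ large, so that on $\mathcal G$ all $Z_j\le K(1+c\rho)\le\rho/2$. Then (8) has no first time of failure on $\mathcal G$, and $Z=Z_N$ has the stated properties. Finally, since $N\le P$,

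$$\Pr(\mathcal G^c)\le K(N+2)e^{-c^2\rho^2/K}\le K/P$$

for large $K_0$. ∎

*Proof of Theorem I.1 c).* We work on $\mathcal G$. Let $\chi$ solve $\dot\chi=g(\chi)$ with $\chi(N)=x(N)$. The map $g$ is monotone and $g(0)=0$, so $|\chi|$ never falls below its initial value, which is at least $(a-\rho)e^N$. For as long as $\phi(x)=0$ on $[N,N+3]$, Gronwall's inequality gives $|x-\chi|\le e^3Z$. By (7), $x$ therefore never returns to the support of $\phi$, and $x=\chi+O(Z)$ on the whole interval.

By Lemma IV.2, $x(N)$ lies within $Z$ of a point $\ell v_N$ with $\ell=e^N(a+O(Z))$. Its slope $w^*=p/r$ thus satisfies

$$|w^*-w|\le\frac{KZ}{ae^N}.$$

*Full observation.* Up to time $N+1$ the curve $\chi$ stays where $g$ is the identity, so $y=e^{1-\lambda}x(N)+O(Z)$. The slope of $y$ determines $w$ to within $KZ/(ae^N)$. The value $\ln|y|$ determines $\lambda$ to within $KZ/a$. Lemma IV.1, with $A_1=\dots=A_{n-1}=ae^N$ and $A_n=a$, gives

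$$I[u;y]\ge n\ln a+(n-1)N-K .$$

*Partial observation.* The flow of $g$ has three phases.

1. It is radial until $r+|p|=R$. At that moment $r-|p|=R(1-|w^*|)/(1+|w^*|)$.
2. While $r-|p|<R<r+|p|$, we have $g(x)=x-\frac12(r+|p|-R)\,(p/|p|,\,1)$. The direction of $p$ is constant, $\frac d{dt}(r-|p|)=r-|p|$, and $\frac d{dt}(r+|p|)=R$. This phase lasts $2\operatorname{artanh}|w^*|$ and ends with $|p|=R\operatorname{artanh}|w^*|$.
3. Once $r-|p|\ge R$, we have $g=(0,R)$, and $p$ is constant.

At time $N$ we have $r-|p|\ge R/20$, and this quantity grows like $e^t$ in the first two phases. The third phase therefore begins before $N+3$, and

$$y=R\operatorname{artanh}(|w^*|)\frac{w^*}{|w^*|}+O(Z).$$

The map $z\mapsto\tanh(|z|)z/|z|$ is 1-Lipschitz. Applied to $y/R$, it recovers $w$ to within $KZ/(ae^N)$. Lemma IV.1 gives

$$I[u;y]\ge(n-1)\ln a+(n-1)N-K .$$

In both cases $N\ge(1-\epsilon)T-5$ completes the proof. ∎

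## V. Asymptotic Analysis

### A. Infinite time horizon

The capacity remains bounded in $T$, as in [1], but the best bound is linear in the energy instead of logarithmic.

**Corollary V.1.** For all $n$, $m$ and $P$,

$$\lim_{T\to\infty}\mathcal C^*(P,T)=\frac P2 .$$

For $n=1$, as $P\to\infty$ and uniformly in $T\ge1$,

$$\mathcal C^*(P,T)=(1+o(1))\min\Bigl\{\frac P2,\ \frac12\ln P+\ln T\Bigr\}.$$

*Proof.* The second statement follows from parts a) and b) of Theorem I.1. For the first, place the scalar system in the first coordinate. Given $Q\ge P$, use its code of energy $Q$ with probability $P/Q$, and the zero control otherwise. Mutual information is concave in the input law, so for large $T$

$$\mathcal C^*(P,T)\ge\frac PQ\Bigl((1-\epsilon)\frac Q2-K_\epsilon\Bigr).$$

Let $Q\to\infty$ and then $\epsilon\to0$. Part a) supplies the upper bound. ∎

### B. Infinitesimal time horizon

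At short horizons the linear formula is accurate at every energy.

**Lemma V.2.** If $f$ is 1-Lipschitz, $f(0)=0$ and $0<T\le\frac12$, then $|\mathcal C_f(P,T)-\mathcal C_{\rm lin}(P)|\le KT$.

*Proof.* Put $h_0=\frac m2\ln(2\pi eT)$, and let $\zeta$ be as in Section III-C. By Gronwall's inequality, $\mathbf E|y|^2\le(1+KT)(P+m)T$. Likewise, given $u$, the mean squared distance of $y$ from its noiseless value is at most $(1+KT)mT$. Hence

$$h[y]\le h_0+\mathcal C_{\rm lin}+KT,\qquad h[y\mid u]\le h_0+KT .$$

Now condition on the bridge $\zeta(t)-t\zeta(T)/T$ and on the unobserved coordinates of $\zeta(T)$. Then $y$ equals $C\zeta(T)$ plus an $(e^T-1)$-Lipschitz function of $C\zeta(T)$. Such a map lowers entropy by at most $KT$.

For deterministic $u$, the vector $C\zeta(T)$ is independent of the conditioning, so $h[y\mid u]\ge h_0-KT$. The same independence holds for a constant Gaussian control with energy $P/m$ in each observed coordinate. For that control, $h[y]\ge h_0+\mathcal C_{\rm lin}-KT$. The four inequalities give the claim. ∎

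## VI. Summary

For fully actuated autonomous Lipschitz systems started at an equilibrium, we found the largest amount by which the control capacity can exceed its linear value. For $P\ge T^4\ge1$, and up to a constant depending only on the dimension, it is $\ln T$ for one state and $\min(m,n-1)T$ for several. Timing jitter costs exactly one dimension.

This separates the conclusions of [1] which extend to nonlinear systems from those which do not. The capacity stays bounded in the horizon, and the linear formula is accurate at short horizons. The near-past window does not extend, even to systems with a stable linearization: the valley system retains almost $n-1$ nats from every unit of its history.

Our systems are designed for the given $P$ and $T$. They describe the worst case, and do not imply that linearization is poor on the usual benchmarks. We have not determined the best rate at constant power, where $P$ is proportional to $T$ and $n\ge2$. It also remains open how far linearization can overestimate the capacity at long horizons.

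## Appendix: Proof of Equation (4) for $n=2$

For an integer $k\ge0$ put $d=2e^{T-k}$, and consider the part of $\mathcal R$ with $d/e<|x|\le d$. By (5),

$$1/\omega\le Ke^T/d^2 \tag{9}$$

there, so each such shell contributes at most $Ke^T$ to (4). It suffices to improve this to $Ke^T/k^2$ for $k$ above an absolute constant.

The points of the shell with $\omega\ge de^{-k/2}$ contribute at most $2\pi e^{T-k/2}$. Let $A$ be the set of the remaining points. By (9), it is enough to show that $|A|\le Kd^2/k^2$.

Fix $x\in A$ and a curve $\gamma$ which ends at $x$. Since $|\gamma(t)|\le2e^t$, the curve first reaches radius $|x|/2$ no earlier than $T-k-2$. After that it covers a distance of at least $d/(2e)$. So at some time in $[T-k-2,T]$,

$$\omega(\gamma)\ge\frac d{2e(k+2)}\ge de^{-k/4}.$$

For each integer $i\in[k/4,k/2]$ let $w_i=de^{-i}$, and let $t_i$ be the last time at which $\omega(\gamma)=w_i$. These times increase with $i$ and lie in $[T-k-2,T]$. For the index following the last one, put $t_i=T$.

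After $t_i$ the speed is at most $w_i$, so $|x-\gamma(t_i)|\le\sum_{j\ge i}w_j(t_{j+1}-t_j)$. Summing over $i$,

$$\sum_i\frac{|x-\gamma(t_i)|}{w_i}\le\frac e{e-1}(k+2)\le2k .$$

Hence at least $k/10$ of the indices satisfy $|x-\gamma(t_i)|\le16w_i$.

The sets

$$E_i=\bigl\{z:\ |z|\le18d,\ \tfrac23w_i<\omega(z)<\tfrac43w_i\bigr\}$$

are disjoint and do not depend on $x$. For each of the indices just found, $E_i\cap B(x,17w_i)$ contains the open disc of radius $w_i/3$ about $\gamma(t_i)$. Therefore

$$\sum_iw_i^{-2}\,|E_i\cap B(x,17w_i)|\ge\frac{\pi k}{90}\qquad\text{for every }x\in A .$$

Integrate over $A$ and exchange the order of integration. Let $\mathcal M$ be the Hardy–Littlewood maximal operator, which is bounded on $L^2(\mathbb R^2)$. Using Cauchy–Schwarz in the last step, we obtain

$$\frac{\pi k}{90}|A|\le\sum_i\int_{E_i}\frac{|A\cap B(z,17w_i)|}{w_i^2}\,dz\le K\int_{|z|\le18d}\mathcal M\mathbf 1_A\,dz\le Kd\,|A|^{1/2}.$$

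Thus $|A|\le Kd^2/k^2$. ∎
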